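\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newenvironment{proof}{\paragraph{Proof:}}{\hspace*{\fill}\(\Box\)\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}

\title{Two-Way Partitions Are Quasi-Polynomially Tight for\\ Deterministic Computation of Total Boolean Functions\\ by Any Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ nodes on a line each hold one argument of a total Boolean function, and that each of the $n-1$ two-party problems obtained by cutting the line can be solved deterministically with $c\ge1$ bits. We prove that the $n$ nodes can compute the function deterministically with $(nc)^{O(\log^2 n)}$ bits, whatever the length of the inputs. Two-way partitions therefore determine the multiparty complexity up to a quasi-polynomial even when the number of nodes grows. The special case of fixed $n$ answers a question of Draisma, Kushilevitz and Weinreb, and shows that the log-rank conjectures for matrices and for tensors of fixed order are equivalent. Some loss is necessary: we give three-node functions for which every partition costs at most $c$ bits and every protocol costs $\Omega(c^2/\log c)$ bits.
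\end{abstract}

\section{Introduction}\label{sec:intro}
This report concerns the deterministic computation of a total Boolean function
\begin{equation}
f:\X_1\times\cdots\times\X_n\to\{0,1\}
\end{equation}
by $n\ge2$ nodes joined by point-to-point links. The sets $\X_i$ are finite, and only node $i$ sees the $i$-th argument. We ask how much of the cost of computing $f$ can be read off from two-party problems.

\subsection{Two-Way Partitions}
The usual way to prove a lower bound in this setting is to split the nodes into two sets, treat each set as one party, and apply the two-party theory of Yao \cite{Yao,KN}. Liang and Vaidya \cite{LV} pointed out that this method is not exact for point-to-point links. For equality of three inputs with four possible values, it gives 3 bits, while the complexity is 4. They attributed the loss to the fact that different nodes have different views of an execution.

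For equality, their bounds are within a factor of two. Alon, Efremenko and Sudakov \cite{AES} showed that the ratio tends to one for long inputs in every Hamiltonian network. For a general function the difficulty is more serious. Each partition may have its own cheap protocol, and the messages of that protocol may be very hard to compute for nodes that have not been merged.

\subsection{Multiparty Communication Complexity}
Draisma, Kushilevitz and Weinreb \cite{DKW} asked whether partitions are always tight up to a polynomial. They proved exponential gaps for randomized protocols, for nondeterministic protocols and for relations. For deterministic computation of total functions with a fixed number of nodes, they gave a positive answer under the log-rank conjecture for tensors. They left open both the unconditional question and whether the tensor conjecture follows from the matrix conjecture. The tensor conjecture is also studied in \cite{HLS}. The unconditional bound that follows from rank alone is exponential in the cost of the partitions.

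We prove two results.
\begin{itemize}
\item If the $n-1$ partitions $\{1,\ldots,i\}$, $\{i+1,\ldots,n\}$ each cost at most $c\ge1$ bits, then $f$ can be computed with $(nc)^{O(\log^2n)}$ bits (Theorem \ref{thm:main}). The constant in the exponent is absolute. The bound is polynomial for fixed $n$ and quasi-polynomial for all $n$.
\item There are three-node functions whose partitions all cost at most $c$ bits and whose complexity is $\Omega(c^2/\log c)$ (Theorem \ref{thm:gap}). So partitions are not tight up to a constant factor.
\end{itemize}

The main new ingredient is Lemma \ref{lm:key}. Its proof draws on conditioning to remove correlation \cite{BRS}, on the bound for sampling bias in terms of mutual information \cite{RZ,XR}, and on a variant of Razborov's polynomial argument for disjointness \cite{Raz}. The passage to an exact protocol follows the two-party plan of Gavinsky and Lovett \cite{GL} and of Nisan and Wigderson \cite{NW}. There we replace matrix rank by a dual form of Strassen's upper support functional \cite{Str}. The lower bound uses the pointer function of G\"o\"os, Pitassi and Watson \cite{GPW}, and adapts two-party simulation arguments \cite{GPW2,LMMPZ} to a triangle.

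\section{Models}\label{sec:model}

\subsection{Communication Model}
We use the model of \cite{LV}. The network is synchronous, its node set is $[n]=\{1,\ldots,n\}$, and every two nodes share a private link. Local computation is free. Our upper bound needs only the links of an arbitrary spanning tree. The lower bound of Theorem \ref{thm:gap} holds even if every node hears every message.

\subsection{Protocol}
A protocol is a schedule of transmissions that is fixed in advance. Each step has a sender and a receiver. The symbol sent is determined by the sender's input and the symbols it has received so far. A step with $s$ possible symbols costs $\log_2s$, and the cost of the protocol is the sum over its steps. The protocol computes $f$ if node $n$ ends up with the value of $f$ on every input. We write $C(f)$ for the least cost of such a protocol.

\section{Problem Definitions}\label{sec:problem}

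\subsection{Cuts and Boxes}
For $G\subseteq[n]$ put $\X_G=\prod_{i\in G}\X_i$. A {\em box} is a nonempty set $A_1\times\cdots\times A_n$ with $A_i\subseteq\X_i$. A set of inputs is {\em monochromatic} if $f$ is constant on it.

A {\em cut} is a nonempty proper subset $S$ of $[n]$. It turns $f$ into a matrix with rows $\X_S$ and columns $\X_{[n]\setminus S}$. Let $\rk_S(f)$ be the real rank of this matrix. Let $2^{c_S(f)}$ be the least number of monochromatic rectangles that partition it. The number $c_S(f)$ is at most the deterministic two-party complexity of the matrix, so an assumption on $c_S(f)$ is weaker than the same assumption on two-party protocols.

\subsection{Depth of a Family of Cuts}
A {\em splitting tree} for a family $\mathcal{C}$ of cuts is a rooted binary tree whose vertices are nonempty sets of nodes. Its root is $[n]$ and its leaves are singletons. The children of an internal vertex $G$ are $G\cap S$ and $G\setminus S$ for some $S\in\mathcal{C}$. The {\em depth} of $\mathcal{C}$ is the least height of a splitting tree.

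The $n-1$ {\em line cuts} $\{1,\ldots,i\}$ have depth $\lceil\log_2n\rceil$, by repeated halving. So do the $\lceil\log_2n\rceil$ cuts that sort each node $i$ by one binary digit of $i-1$. Any family that separates every two nodes has depth at most $n-1$.

\subsection{Goal}
We want to bound $C(f)$ from both sides in terms of $n$ and the numbers $c_S(f)$, with no dependence on the sizes of the sets $\X_i$.

\section{Lower Bound using Two-Way Partitions}\label{sec:lower}
Fix a protocol for $f$ and a cut $S$. The inputs that produce a given sequence of symbols across $S$ form a rectangle. The output of node $n$ splits this rectangle into at most two monochromatic rectangles. Hence
\begin{equation}\label{eq:lower}
C(f)\ge c_S(f)-1.
\end{equation}
If $f$ depends on all its arguments, then the links that carry nonconstant symbols must connect the nodes, so also $C(f)\ge n-1$.

The next theorem shows that these bounds can be far from the truth. Adding the bounds for several cuts, as in \cite{LV}, does not help, since three nodes have only three partitions. The proof is in Appendix \ref{app:gap}.

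\begin{theorem}\label{thm:gap}
For arbitrarily large $c$ there is a total Boolean function $f$ of three arguments such that each of its three two-party problems has deterministic complexity at most $c$, while $C(f)=\Omega(c^2/\log c)$.
\end{theorem}

\section{Upper Bound of the Complexity}\label{sec:upper}

\begin{theorem}\label{thm:main}
There is an absolute constant $a$ with the following property. Let $f$ be a total Boolean function of $n\ge2$ arguments, let $\mathcal{C}$ be a family of cuts of depth $d$, and let $c\ge1$ be an integer. If $c_S(f)\le c$ for all $S\in\mathcal{C}$, then
\begin{equation}
C(f)\le(nc)^{ad^2}.
\end{equation}
The protocol can be run on any spanning tree, and every node learns the value of $f$.
\end{theorem}

Applying the theorem to the line cuts and using Section \ref{sec:lower} gives a two-sided estimate.

\begin{corollary}
Let $f$ be a total Boolean function that depends on all of its $n\ge2$ arguments. Let $B$ be the largest of $n$ and the numbers $c_S(f)$ for the line cuts $S$. Then
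\begin{equation}
B-1\le C(f)\le B^{O(\log^2n)}.
\end{equation}
\end{corollary}

The log-rank conjecture states that a Boolean matrix of rank $R\ge2$ has deterministic complexity $(\log_2 2R)^{O(1)}$. Its version for a fixed order $n$ \cite[Conjecture 2]{DKW} makes the same assertion for $n$ parties and tensor rank, with an exponent that may depend on $n$. Every $\rk_S(f)$ is at most the tensor rank of $f$, so we obtain the following.

\begin{corollary}
If the log-rank conjecture holds for matrices, then every total Boolean function of $n\ge2$ arguments with real tensor rank at most $R$, where $R\ge2$, has $C(f)\le(n\log_2R)^{O(\log^2n)}$. In particular, the conjectures for all fixed orders $n\ge2$ are equivalent.
\end{corollary}

The next three sections prove Theorem \ref{thm:main}. We fix $f$, $\mathcal{C}$, $c$ and a splitting tree of height $d$, where $1\le d\le n-1$. The hypothesis of the theorem is inherited by the restriction of $f$ to any box. Section \ref{sec:labels} lets the nodes learn a little about the value of $f$, even when one value is exponentially rare. Section \ref{sec:boxes} repeats this step to find a large monochromatic box. Section \ref{sec:protocol} builds a protocol from such boxes.

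\section{Labels Hidden from the Nodes}\label{sec:labels}
All random variables below take finitely many values. Entropy, mutual information and relative entropy $\KL$ use natural logarithms.

\subsection{Functions on a Group of Nodes}
Put $F=2f-1$. For a vertex $G$ of the splitting tree, a {\em slice} on $G$ is a function $\pm F(\cdot,y)$ on $\X_G$, where $y$ fixes the inputs outside $G$. Let $\HH_G$ be the convex hull of the slices on $G$. Its members take values in $[-1,1]$. If $G$ has children $G_1$ and $G_2$, then two properties hold.
\begin{itemize}
\item[(H1)] For each slice on $G$, the set $\X_{G_1}\times\X_{G_2}$ has a partition into at most $2^c$ rectangles on which the slice is constant. We fix one such partition for each slice.
\item[(H2)] Averaging a member of $\HH_G$ over any distribution on $\X_{G_2}$ gives a member of $\HH_{G_1}$. The same holds with $G_1$ and $G_2$ exchanged.
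\end{itemize}

\subsection{Labels and Tests}
A {\em labelled input} on $G$ is a pair $(J,X)$ of jointly distributed random variables with $X\in\X_G$. We call $J$ the label. Its {\em correlation} is
\begin{equation}
\Delta(J,X)=\sum_{i\in G}H(X_i)-H(X\mid J)=\min_\mu\E\,\KL(\nu^J\,\|\,\mu).
\end{equation}
Here $\nu^j$ is the law of $X$ given $J=j$, and $\mu$ ranges over product distributions on $\X_G$. The minimum is attained by the product of the marginals of $X$. Subadditivity of entropy gives
\begin{equation}\label{eq:delta}
I(J;X)\le\Delta(J,X),\qquad \Delta(J,X_{G_1})+\Delta(J,X_{G_2})\le\Delta(J,X).
\end{equation}

A {\em test} of $X$ is a random variable $W$, generated from $X$ with fresh randomness, by a rule of the form
\begin{equation}
\Pr[W=w\mid X=x]=\prod_{i\in G}\phi_{w,i}(x_i),\qquad \phi_{w,i}\ge0.
\end{equation}
The rule must be defined for every $x\in\X_G$. A test of the inputs of a subset of $G$ is a test of $X$. A test followed by a second test, chosen according to the first outcome, is again a test.

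Conditioning a product distribution $\mu$ on the outcome $w$ of a test gives a product distribution $\mu^w$. Let $\mu$ be the product of the marginals of $X$, and let $\nu^{j,w}$ be the law of $X$ given $J=j$ and $W=w$. The chain rule for relative entropy gives
\begin{equation}\label{eq:mono}
\E_w\,\Delta(J,X\mid W=w)\le\E\,\KL(\nu^{J,W}\,\|\,\mu^W)\le\Delta(J,X).
\end{equation}

We regard $I(W;X)$ as the cost of a test. For a price $\lambda>0$, the {\em leakage} of the label is
\begin{equation}
L_\lambda(J,X)=\sup_W\big[I(W;J)-\lambda I(W;X)\big],
\end{equation}
where $W$ ranges over tests. It lies between $0$ and $I(J;X)$.

Finally, suppose that each label $j$ comes with a function $h_j\in\HH_G$. For a distribution $\pi$ on labels put
\begin{equation}
M_D(h,\pi)=\E\max_{x\in\X_G}\frac1D\sum_{s=1}^Dh_{J_s}(x),
\end{equation}
where $J_1,\ldots,J_D$ are independent with law $\pi$. This measures how well one input can serve $D$ unrelated labels. We will show that, when leakage and correlation are small, one input can serve many labels almost as well as $X$ serves its own.

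\subsection{Two Estimates}

\begin{lemma}\label{lm:change}
Let $Q$ be a product distribution on $t$ coordinates. Let $\varphi$ be a function that changes by at most $2/t$ when one coordinate is changed. For every distribution $Q'$ and every $\gamma>0$,
\[
\E_{Q'}\varphi\le\E_Q\varphi+\frac\gamma2+\frac{\KL(Q'\|Q)}{\gamma t}.
\]
\end{lemma}
\begin{proof}
The bounded differences inequality, in its moment form, gives $\ln\E_Qe^{s(\varphi-\E_Q\varphi)}\le s^2/(2t)$. The variational formula for relative entropy gives $\E_{Q'}\psi\le\KL(Q'\|Q)+\ln\E_Qe^\psi$ for every function $\psi$. Both can be found in \cite{BLM}. Take $\psi=s(\varphi-\E_Q\varphi)$ and $s=\gamma t$.
\end{proof}

Two sequences $U,U'$ of the same length are {\em $\rho$-shared} if they are generated as follows. The entries of $U$ are independent with a common law. Each position is declared shared with probability $\rho$, independently. At a shared position $U'$ copies $U$. Elsewhere it has a fresh entry with the same law.

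\begin{lemma}\label{lm:share}
Let $G$ have children $G_1,G_2$, and let $h\in\HH_G$. Let $\sigma_1,\sigma_2$ be any maps from sequences to $\X_{G_1}$ and $\X_{G_2}$. For $\rho$-shared sequences put $p(\rho)=\E\,h(\sigma_1(U),\sigma_2(U'))$. Then $|p(\rho)-p(0)|\le7c^2\rho$ for $0\le\rho\le1/2$.
\end{lemma}
\begin{proof}
Let $u,v$ be functions of a sequence with values in $\{0,1\}$. Let $u_I,v_I$ be the components of their orthogonal (Efron--Stein) decompositions, indexed by sets $I$ of positions \cite[Chapter 8]{OD}. Then
\[
\E\,u(U)v(U')=\sum_I\rho^{|I|}\langle u_I,v_I\rangle,\qquad\sum_I|\langle u_I,v_I\rangle|\le\|u\|_2\|v\|_2\le1.
\]
By (H1), a slice is a signed sum of at most $2^c$ indicators of rectangles. So $p$ is a polynomial whose coefficients have absolute values summing to at most $2^c$.

Let $q$ consist of the terms of $p$ of degree at most $c$. On $[0,1/2]$ we have $|p-q|\le2^c\rho^{c+1}\le\rho$ and $|p|\le1$, so $|q|\le3/2$. Markov's inequality for polynomials states that, on an interval of length $\ell$, a polynomial of degree at most $c$ satisfies $\max|q'|\le(2c^2/\ell)\max|q|$. Thus $|q'|\le6c^2$ on $[0,1/2]$. Since $q(0)=p(0)$, the lemma follows.
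\end{proof}

\subsection{Serving Many Labels with One Input}
For $0\le\ell\le d$ define
\begin{equation}
\gamma=\frac1{40n},\qquad K=\frac{4c^2}{\gamma^2},\qquad D_\ell=K^{\ell+1},\qquad\lambda_\ell=K^{-(2d+3)(d+1-\ell)}.
\end{equation}
Since $\gamma\ge1/K$, these numbers satisfy
\begin{equation}\label{eq:par}
\lambda_\ell\le\frac{\gamma}{D_\ell^2},\qquad\text{and}\qquad\lambda_\ell\le\frac{\gamma\lambda_{\ell+1}}{D_{\ell+1}}\quad\text{if }\ell<d.
\end{equation}

\begin{lemma}\label{lm:key}
Let $G$ be a vertex of the splitting tree at distance $\ell$ from the root. Let $(J,X)$ be any labelled input on $G$, let $\pi$ be the law of $J$, and let $h_j\in\HH_G$ for every label $j$. Then
\begin{equation}\label{eq:key}
\E\,h_J(X)\le M_{D_\ell}(h,\pi)+5(2|G|-1)\gamma+\frac{L_{\lambda_\ell}(J,X)}{\gamma}+\frac{\Delta(J,X)}{D_\ell}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction from the leaves. Abbreviate $D=D_\ell$, $\lambda=\lambda_\ell$, $L=L_\lambda(J,X)$ and $\Delta=\Delta(J,X)$. The function
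\[
\varphi(j_1,\ldots,j_D)=\max_x\frac1D\sum_sh_{j_s}(x)
\]
changes by at most $2/D$ when one label is changed.

Suppose first that $G$ is a single node. Given $X$, draw $J_1,\ldots,J_D$ independently from the conditional law of $J$. Each pair $(J_s,X)$ has the law of $(J,X)$, so $\E\,h_J(X)\le\E\,\varphi(J_1,\ldots,J_D)$. As there is only one node, $W=(J_1,\ldots,J_{D-1})$ is a test. By conditional independence its cost is at most $D\,I(J;X)\le D\Delta$. Hence $I(W;J)\le L+\lambda D\Delta$. The relative entropy of the law of $(J_1,\ldots,J_D)$ with respect to $\pi^D$ is
\[
\sum_sI(J_s;J_1,\ldots,J_{s-1})\le D\,I(W;J).
\]
Lemma \ref{lm:change} now gives $\E\,h_J(X)\le M_D(h,\pi)+\gamma/2+(L+\lambda D\Delta)/\gamma$. By (\ref{eq:par}) this implies (\ref{eq:key}).

Now let $G$ have children $G_1,G_2$. Put $D'=D_{\ell+1}=KD$, $\lambda'=\lambda_{\ell+1}$ and $t=2D/\gamma$, which is an integer.

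\medskip\noindent{\bf Step 1: Refine the label.}
For each $j$ fix a distribution $\tau_j$ on slices whose mean is $h_j$. Given $(J,X)$, draw a sequence $g=(g_1,\ldots,g_t)$ of independent slices from $\tau_J$. The $t$ partitions from (H1) have a common refinement with at most $2^{tc}$ rectangles. Let $R$ be the one that contains $X$, and put $J'=(J,g,R)$. Since $g$ is independent of $X$ given $J$,
\begin{equation}\label{eq:refined}
\Delta(J',X)=\Delta+I(X;R\mid J,g)\le\Delta+tc.
\end{equation}
For a refined label $j'=(j,g,R)$ we write $h_{j'}=h_j$.

\medskip\noindent{\bf Step 2: Remove its leakage.}
Choose a test $W$ of $X$ for which $I(W;J')-\lambda'I(W;X)$ is nonnegative and within $\gamma^2/2$ of its supremum. We have $I(W;J')\le I(X;J')$. So (\ref{eq:delta}) and (\ref{eq:refined}) give
\begin{equation}\label{eq:cost}
I(W;X)\le(\Delta+tc)/\lambda'.
\end{equation}
Fix $k\in\{1,2\}$. After each outcome $w$ we could run a further test of $X_{G_k}$. By the chain rule, the objective of the combined test is that of $W$ plus the average of the conditional objectives. The choice of $W$ therefore implies
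\begin{equation}\label{eq:noleak}
\E_w\,L_{\lambda'}(J',X_{G_k}\mid W=w)\le\gamma^2/2.
\end{equation}

\medskip\noindent{\bf Step 3: Make the two halves independent.}
Given $(J',W)$, draw $\tilde X_{G_1}$ and $\tilde X_{G_2}$ independently from the conditional laws of $X_{G_1}$ and $X_{G_2}$. Since $R$ is a rectangle, $\tilde X$ lies in $R$. Thus $g_s(\tilde X)=g_s(X)$ for every $s$, and
\begin{equation}\label{eq:emp}
\E\,\frac1t\sum_sg_s(\tilde X)=\E\,h_J(X).
\end{equation}

We show that $\tilde X$ carries little information about $g$. Note that $g$ is independent of $(X,W)$ given $J$. So, for fixed $(j,w,g)$, the law of $X$ is $\nu^{j,w}$. The law $\tilde\nu^{j,w,g}$ of $\tilde X$ gives the same mass to each rectangle of the refinement. Inside each rectangle it replaces the conditional law by the product of its two marginals. The distribution $\mu^w$ of (\ref{eq:mono}), conditioned on a rectangle, is a product across $G_1$ and $G_2$. Replacing a law by the product of its marginals cannot increase its relative entropy with respect to a product. By the chain rule,
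\[
\KL(\tilde\nu^{j,w,g}\,\|\,\mu^w)\le\KL(\nu^{j,w}\,\|\,\mu^w).
\]
Since $\mu^w$ does not depend on $g$, the average of the left side is at least $I(g;\tilde X\mid J,W)$. By (\ref{eq:mono}), this information is at most $\Delta$.

For each $(j,w,\tilde x)$, apply Lemma \ref{lm:change} to the function $g\mapsto\frac1t\sum_sg_s(\tilde x)$. Take $Q=\tau_j^t$, under which the mean is $h_j(\tilde x)$, and let $Q'$ be the conditional law of $g$. The relative entropies average to $I(g;\tilde X\mid J,W)$. With (\ref{eq:emp}) we get
\begin{equation}\label{eq:s3}
\E\,h_J(X)\le\E\,h_J(\tilde X)+\frac\gamma2+\frac{\Delta}{2D}.
\end{equation}

\medskip\noindent{\bf Step 4: Apply the induction hypothesis to each half.}
Fix $w$ and condition on $W=w$. Let $\pi'$ be the conditional law of $J'$. Define
\[
h^1_{j'}(y)=\E\big[h_{j'}(y,X_{G_2})\mid J'=j',W=w\big],\qquad y\in\X_{G_1}.
\]
By (H2), $h^1_{j'}\in\HH_{G_1}$. For a sequence $u$ of $D'$ refined labels, let $\sigma_1(u)$ maximize $\sum_sh^1_{u_s}$. We break ties by a fixed order, so $\sigma_1$ is invariant under permutations of $u$. With $U_2,\ldots,U_{D'}$ independent of law $\pi'$, define
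\[
h^2_{j'}(z)=\E\,h_{j'}\big(\sigma_1(j',U_2,\ldots,U_{D'}),z\big),\qquad z\in\X_{G_2}.
\]
Again $h^2_{j'}\in\HH_{G_2}$. Let $\sigma_2(u)$ maximize $\sum_sh^2_{u_s}$, with ties broken in the same way. For $\rho$-shared sequences $U,U'$ of length $D'$ with entries of law $\pi'$, modified so that position 1 is always shared, put
\[
p_w(\rho)=\E\,h_{U_1}\big(\sigma_1(U),\sigma_2(U')\big).
\]
These definitions and the symmetry of $\sigma_1,\sigma_2$ give
\begin{align*}
\E[h^1_{J'}(X_{G_1})\mid W=w]&=\E[h_J(\tilde X)\mid W=w],\\
\E[h^2_{J'}(X_{G_2})\mid W=w]&=M_{D'}(h^1,\pi'),\\
p_w(0)&=M_{D'}(h^2,\pi').
\end{align*}
Apply (\ref{eq:key}) on $G_1$ to $h^1$ and on $G_2$ to $h^2$, add the two inequalities, and average over $w$. The leakage terms contribute at most $\gamma$, by (\ref{eq:noleak}). The correlation terms contribute at most $(\Delta+tc)/D'$, by (\ref{eq:delta}), (\ref{eq:mono}) and (\ref{eq:refined}). Hence
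\begin{equation}\label{eq:s4}
\E\,h_J(\tilde X)\le\E\,p_W(0)+5(2|G|-2)\gamma+\gamma+\frac{\Delta+tc}{D'}.
\end{equation}

\medskip\noindent{\bf Step 5: Let the halves share many labels.}
Fix $w$ again, and let $\pi_w$ be the conditional law of $J$. Put $\rho=1/K$. Lemma \ref{lm:share}, applied for each value of $U_1$, gives
\[
p_w(0)\le p_w(\rho)+7c^2/K\le p_w(\rho)+\gamma.
\]
Now take unmodified $\rho$-shared sequences of length $D'$, and let $I$ be the set of shared positions. Its size has mean $D$ and variance at most $D$. By symmetry,
\[
D\,p_w(\rho)=\E\sum_{s\in I}h_{U_s}\big(\sigma_1(U),\sigma_2(U')\big)\le\E\max_x\sum_{s\in I}h_{U_s}(x).
\]
The set $I$ is independent of $U$, and adding or removing one term changes the maximum by at most 1. So the right side is at most $D\,M_D(h,\pi_w)+\sqrt D$. Since $D^{-1/2}\le\gamma$,
\begin{equation}\label{eq:s5}
p_w(0)\le M_D(h,\pi_w)+2\gamma.
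\end{equation}

\medskip\noindent{\bf Step 6: Return to the original law of the label.}
Apply Lemma \ref{lm:change} to $\varphi$ with $Q=\pi^D$ and $Q'=\pi_w^D$. The relative entropies average to $D\,I(W;J)$, and $I(W;J)\le L+\lambda I(W;X)$. By (\ref{eq:cost}) and (\ref{eq:par}),
\begin{equation}\label{eq:s6}
\E\,M_D(h,\pi_W)\le M_D(h,\pi)+\frac\gamma2+\frac L\gamma+\frac{\Delta+tc}{D'}.
\end{equation}
Finally, $2\Delta/D'\le\Delta/(2D)$ and $2tc/D'=\gamma/c\le\gamma$. Combining (\ref{eq:s3}), (\ref{eq:s4}), (\ref{eq:s5}) and (\ref{eq:s6}) gives (\ref{eq:key}).
\end{proof}

\section{Large Monochromatic Boxes}\label{sec:boxes}
Put
\begin{equation}
r=2^{cd},\qquad\varepsilon=(2nr)^{-n}.
\end{equation}
Since $d\le n$, we have $\ln(1/\varepsilon)\le2n^2c$. Call a product distribution on $\X_{[n]}$ {\em settled} if one of the two values of $f$ has probability less than $\varepsilon$. We first show that a settled distribution is concentrated on a monochromatic box. The rank inequality used in the next proof appears in \cite{CHLW}; see \cite{DKW} for related bounds.

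\begin{lemma}\label{lm:rank}
For $g\in\{f,1-f\}$ and every node $i$, we have $\rk_{\{i\}}(g)\le r$.
\end{lemma}
\begin{proof}
For $S\in\mathcal{C}$, the rank of $g$ for $S$ and for its complement is at most $2^c$. The set $\{i\}$ is an intersection of at most $d$ such sets. So it suffices to prove $\rk_{S\cap T}(g)\le\rk_S(g)\,\rk_T(g)$.

Write an input as $(x,y,z,e)$ according to the sets $S\cap T$, $S\setminus T$, $T\setminus S$ and the rest. Choose $\rk_S(g)$ pairs $(z_k,e_k)$ such that the functions $g(\cdot,\cdot,z_k,e_k)$ span all functions $g(\cdot,\cdot,z,e)$. Choose $\rk_T(g)$ pairs $(y_l,e'_l)$ such that the functions $g(\cdot,y_l,\cdot,e'_l)$ span all functions $g(\cdot,y,\cdot,e)$. Then $g(\cdot,y,z,e)$ is a combination of the functions $g(\cdot,y,z_k,e_k)$. Each of these is a combination of the functions $g(\cdot,y_l,z_k,e'_l)$.
\end{proof}

\begin{lemma}\label{lm:clean}
If $\mu$ is settled, then some monochromatic box $A$ has $\mu(A)\ge1/2$.
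\end{lemma}
\begin{proof}
Choose $g\in\{f,1-f\}$ with $\mu(g=1)<\varepsilon$. Let $V_i$ be the span of the functions on $\X_i$ obtained from $g$ by fixing the other inputs. Its dimension is at most $r$.

Start with $A_i=\X_i$. Suppose that the support of some $v\in V_i$ meets $A_i$ in a nonempty set of probability less than $1/(2nr)$. Then delete that set from $A_i$, and repeat. Each deletion lowers the dimension of the restriction of $V_i$ to $A_i$. So the final $A_i$ has probability at least $1-1/(2n)$, and $A=\prod_iA_i$ has $\mu(A)\ge1/2$.

Suppose that $g=1$ at some point of $A$. Resample the coordinates of this point from $\mu$, one at a time. As long as the point is in $A$ and has $g=1$, the next step preserves both facts with probability at least $1/(2nr)$. The final point has law $\mu$. Hence $\mu(g=1)\ge\varepsilon$, a contradiction.
\end{proof}

For a product distribution $\mu$ put $\beta(\mu)=\sqrt{\mu(f=0)\,\mu(f=1)}$. We apply Lemma \ref{lm:key} with the value of $f$ as the label. No input can serve both values, so this label must leak.

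\begin{lemma}\label{lm:step}
Let $X$ have a product distribution $\mu$ that is not settled. Then there is a test $W$ with
\[
I(W;X)\le2/\lambda_0\qquad\text{and}\qquad\E\,\beta(\mu^W)\le(1-\gamma/4)\,\beta(\mu).
\]
\end{lemma}
\begin{proof}
Let $J$ be uniform on $\{-1,1\}$. Given $J=j$, let $Y$ have the law $\nu^j$ obtained by conditioning $\mu$ on $F=j$. Then $\Delta(J,Y)\le\ln(1/\varepsilon)\le2n^2c$. Put $h_j=jF$. We have $\E\,h_J(Y)=1$, while
\[
M_K(h,\pi)\le\frac1K\,\E\,|J_1+\cdots+J_K|\le K^{-1/2}\le\gamma.
\]
At the root, Lemma \ref{lm:key} gives $1\le10n\gamma+L_{\lambda_0}(J,Y)/\gamma+2n^2c/K$. Hence $L_{\lambda_0}(J,Y)>\gamma/2$. Since $H(J)\le1$, there is a test $W'$ of $Y$ with $I(W';J)\ge\gamma/2$ and $I(W';Y)\le1/\lambda_0$.

Let $W$ be obtained by applying the same rule to $X$. Write $P_x$ for the law of the outcome on input $x$, and $P$ for the law of $W'$. The distribution $\mu$ is a mixture of $\nu^{-1}$ and $\nu^1$, so it is pointwise at most twice the law of $Y$. Therefore
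\[
I(W;X)\le\E\,\KL(P_X\|P)\le2\,\E\,\KL(P_Y\|P)\le2/\lambda_0.
\]
Put $\theta=\E[J\mid W']$. Relative entropy is at most $\chi^2$-divergence, so $\E\,\theta^2\ge I(W';J)\ge\gamma/2$. Bayes' rule gives
\[
\frac{\E\,\beta(\mu^W)}{\beta(\mu)}=\sum_w\sqrt{\Pr[W'=w\mid J=1]\Pr[W'=w\mid J=-1]}=\E\sqrt{1-\theta^2}\le1-\frac\gamma4.
\]
\end{proof}

\begin{lemma}\label{lm:box}
There is a number $b=(nc)^{O(d^2)}$ such that every box $R$ contains a monochromatic box of size at least $e^{-b}|R|$.
\end{lemma}
\begin{proof}
Replace $f$ by its restriction to $R$, and let $X$ have the uniform law $\mu$. Run $T=\lceil(4/\gamma)\ln(1/\varepsilon)\rceil$ rounds. In each round, apply the test of Lemma \ref{lm:step} to the current conditional law of $X$, unless that law is already settled. Let $W$ be the list of outcomes. By the chain rule,
\[
\E\,\KL(\mu^W\|\mu)=I(W;X)\le2T/\lambda_0.
\]
Consider the expectation of $\beta$ at the current law, counting settled laws as zero. It starts at no more than $1/2$, and each round multiplies it by at most $1-\gamma/4$. So it ends at no more than $\varepsilon/2$. A law that is not settled has $\beta\ge\varepsilon$. Hence $\mu^W$ is settled with probability at least $1/2$.

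It follows that some settled $\mu^w$ has $\KL(\mu^w\|\mu)\le4T/\lambda_0$. Let $A$ be its box from Lemma \ref{lm:clean}. Data processing for the indicator of $A$ gives
\[
\KL(\mu^w\|\mu)\ge\tfrac12\ln\frac1{\mu(A)}-\ln2.
\]
So we can take $b=8T/\lambda_0+2$. Here $T=O(n^3c)$ and $1/\lambda_0=(80nc)^{2(2d+3)(d+1)}$.
\end{proof}

\section{From Boxes to Protocols}\label{sec:protocol}
With two parties, one side of a monochromatic rectangle roughly halves the rank \cite{NW}. We need a quantity that, for any number of nodes, drops when a single node confirms its side of a monochromatic box.

Let $g$ be a real function on a box $R=R_1\times\cdots\times R_n$. Extend it to a multilinear form on the spaces $\mathbb{R}^{R_i}$ by
\[
g(v_1,\ldots,v_n)=\sum_{x\in R}g(x)\prod_iv_i(x_i).
\]
A {\em frame} for $g$ consists of a basis $B_i$ of each $\mathbb{R}^{R_i}$ and a weight $\omega_i(v)\ge0$ for each $v\in B_i$, such that for all $v_i\in B_i$
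\begin{equation}\label{eq:frame}
g(v_1,\ldots,v_n)\ne0\quad\Longrightarrow\quad\prod_i\omega_i(v_i)\ge1.
\end{equation}
Its cost is $\prod_i\sum_{v\in B_i}\omega_i(v)$. Let $\zeta(g)$ be the infimum of the costs.

If $g\ne0$, then $\zeta(g)\ge1$. Also $\zeta(g)\le\prod_i\rk_{\{i\}}(g)$. To see this, consider the vectors $v_i$ for which the form vanishes identically in the other arguments. They form a subspace of codimension $\rk_{\{i\}}(g)$. Give weight 0 to a basis of this subspace, and complete it with vectors of weight 1.

\begin{lemma}\label{lm:zeta}
Restricting $g$ to a smaller box does not increase $\zeta$. Moreover, suppose that $g\ne0$ vanishes on a box $A_1\times\cdots\times A_n\subseteq R$. Let $g_i$ be the restriction of $g$ to $\{x\in R:x_i\in A_i\}$. Then $\zeta(g_i)\le(1-1/n)\,\zeta(g)$ for some $i$.
\end{lemma}
\begin{proof}
Let $A_i\subseteq R_i$ be any subsets. We first change a given frame, at no cost, so that each $B_i$ contains a basis $B_i'$ of the subspace $\mathbb{R}^{A_i}$. This is the elimination step of \cite{ST}.

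Order $B_i$ by nondecreasing weight. The leading index of a nonzero vector is the last index at which it has a nonzero coefficient. By Gaussian elimination, $\mathbb{R}^{A_i}$ has a basis with distinct leading indices. Let each of its vectors replace the member of $B_i$ at its leading index, and inherit that weight. The result is a basis, and each of its vectors is a combination of old vectors of no greater weight. By multilinearity, (\ref{eq:frame}) still holds. Keeping only the $B_i'$ gives a frame for the restriction, which proves the first claim.

For the second claim, put $z=\min_i\zeta(g_i)/\zeta(g)$. Take a frame as above with cost at most $(1+\eta)\zeta(g)$. Let $\delta_i$ be the fraction of the weight of $B_i$ that lies outside $B_i'$. Replacing $B_i$ alone by $B_i'$ gives a frame for $g_i$. Hence $\delta_i\le1-z/(1+\eta)$ for every $i$.

Since $g$ vanishes on the box, every tuple of basis vectors with a nonzero value has some $v_i\notin B_i'$. Fix $s>0$. Multiply all weights outside the sets $B_i'$ by $1+s$, and then divide all weights of $B_1$ by $1+s$. This is again a frame for $g$, so its cost is at least $\zeta(g)$. Therefore
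\[
(1+\eta)\prod_i(1+s\delta_i)\ge1+s.
\]
Letting $\eta\to0$ gives $(1+s(1-z))^n\ge1+s$. Letting $s\to0$ then gives $n(1-z)\ge1$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}:}
By Lemma \ref{lm:rank}, the matrix of the cut $\{i\}$ has rank at most $r$, so it has at most $2^r$ distinct rows. Each node replaces its input by a fixed input with the same row. We may thus assume $|\X_i|\le2^r$.

For a box $R$ put $\Psi(R)=\zeta(f|_R)\,\zeta((1-f)|_R)$. Then $\Psi(R)\le r^{2n}$, and $\Psi(R)\ge1$ unless $R$ is monochromatic. We build a binary tree of boxes, starting from $\X_{[n]}$. A monochromatic box is a leaf. In any other box $R$, take the monochromatic box $A$ of Lemma \ref{lm:box}. One of $f$ and $1-f$ vanishes on $A$. Take the node $i$ that Lemma \ref{lm:zeta} gives for this function, and split $R$ by the question whether $x_i\in A_i$.

No answer increases $\Psi$, and the answer ``yes'' multiplies it by at most $1-1/n$. So a path from the root has at most $p=\lceil2n^2\ln r\rceil+1$ answers ``yes''. The answer ``no'' multiplies $|R|$ by at most $1-e^{-b}$. So a path has at most $q=\lceil e^bnr\rceil$ answers ``no''. A leaf is determined by the positions of the answers ``yes'' on its path. The number $\Lambda$ of leaves therefore satisfies
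\[
\ln\Lambda\le p\ln(p+q+1)=(nc)^{O(d^2)}.
\]

It remains to find the correct leaf by the standard balancing argument \cite{KN}. A binary tree with at least two leaves has a vertex $v$ with between one third and two thirds of the leaves below it. Each node checks whether its input agrees with its own answers on the path to $v$. The nodes collect the AND of these $n$ bits along the spanning tree and distribute the result. This takes two bits per link.

If the result is 1, they keep only the subtree of $v$. Otherwise they delete that subtree and remove the question at the parent of $v$. In both cases the actual input still leads to the same leaf. After $\lceil\log_{3/2}\Lambda\rceil$ rounds, padded with dummy bits if necessary, every node knows that leaf. The schedule is fixed, and its cost is at most $2(n-1)\lceil\log_{3/2}\Lambda\rceil=(nc)^{O(d^2)}$.\hspace*{\fill}\(\Box\)

\section{Conclusion}
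For deterministic computation of total Boolean functions, cheap protocols for the separate cuts of a line imply a single protocol of quasi-polynomial cost, for any number of nodes. The loss can be nearly quadratic already for three nodes.

Two questions remain. We do not know whether the exponent $O(\log^2n)$ can be replaced by a constant. We also do not know whether the cuts that isolate single nodes suffice for a quasi-polynomial bound. That family has depth $n-1$, so Theorem \ref{thm:main} says little about it when $n$ is large.

\appendix
\section{A Nearly Quadratic Gap for Three Nodes}\label{app:gap}
We prove Theorem \ref{thm:gap}. Logarithms in this appendix have base 2. Let $k$ be large, and put $N=k^2$ and $m=N^{10}$.

\subsection{The Function}
We start from the construction of \cite{GPW}. A {\em board} is a $k\times k$ array of cells. Each cell holds a bit and a pointer, which is either null or names a cell. The set $\Sigma$ of possible contents has size $2(N+1)$.

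A {\em certificate} specifies the contents of one whole column, all with bit 1, and of one cell in each other column, with bit 0. It is required that the topmost non-null pointer in the whole column starts a chain of pointers whose first $k-1$ cells are exactly the other specified cells. A board agrees with at most one certificate, since its all-1 column is then unique and determines the chain.

Consider the following adversary, who reveals cells on request. It answers with bit 1 and a null pointer, unless the cell is the last unrevealed one in its column. In that case it answers with bit 0 and a pointer to the previous cell that received bit 0, or a null pointer if there is none.

After fewer than $N$ cells have been revealed, the board can still be completed with or without a certificate. To see this, continue the strategy until one cell remains. Giving that cell bit 0 leaves no all-1 column. Giving it bit 1 and a pointer to the latest 0 creates a certificate.

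Now take three boards, and call their $3N$ cells {\em variables}. A variable $e$ is represented by an address $a_e\in[m]$ and a table $y_e\in\Sigma^m$. Its content is $y_e[a_e]$. The inputs are distributed as in Table \ref{tab:boards}. Put $f=1$ if and only if one certificate agrees with all three boards.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
 & board 1 & board 2 & board 3\\
\hline\hline
addresses & node 1 & node 2 & node 1\\
\hline
tables & node 2 & node 3 & node 3\\
\hline
\end{tabular}
\caption{Distribution of the three boards}
\label{tab:boards}
\end{table}

Any two nodes together know one board. In a two-party problem, the merged pair announces the certificate of that board, or says that there is none. The parties then announce the addresses of the $3(2k-1)$ variables concerned, followed by the addressed entries. So each two-party problem costs at most $c$ bits, for some $c=\Theta(k\log k)$.

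\subsection{Good Addresses}
The lower bound will divide the variables into {\em fixed} and {\em free} ones. Let $A$ be a nonempty set of address vectors of node 1 or of node 2. Call $A$ {\em spread} if, for every set $I$ of free variables addressed by that node, no value of $a_I$ occurs in more than an $m^{-|I|/2}$ fraction of $A$.

Let $T$ be a set of table vectors of another node, with density at least $2^{-q}$ among all table vectors of that node. Let $E$ be the set of free variables whose addresses belong to the first node and whose tables belong to the second. Then $|E|\le N$. Put $s=2N\log m+1$. Call $a\in A$ {\em good} for $T$ if, for every $z\in\Sigma^E$, the set
\[
\{y\in T:\ y_e[a_e]=z_e\text{ for all }e\in E\}
\]
has density at least $2^{-q-s}$. Otherwise call it {\em bad}.

\begin{lemma}\label{lm:good}
If $A$ is spread, $q\le N^{5/2}$ and $k$ is large enough, then at most $|A|/32$ members of $A$ are bad for $T$.
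\end{lemma}
\begin{proof}
We may assume $E\ne\emptyset$. Suppose that the set $A'$ of bad vectors is larger. For each $a\in A'$ choose a pattern $z(a)$ that witnesses this. For a uniform table vector $y$, let $\mathcal{E}_a$ be the event that $y_e[a_e]=z_e(a)$ for all $e\in E$. The members of $T$ that satisfy some $\mathcal{E}_a$ have density less than $m^{2N}2^{-q-s}=2^{-q-1}$. So with probability at least $2^{-q-1}$ none of the events occurs.

Fix a symbol of $\Sigma$. Consider one table entry, and change every requirement on that entry to this symbol. Given all the other entries, this cannot increase the probability that some event occurs. We may therefore assume that all events require the same symbol everywhere.

For events of this form, Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability that none occurs by $\exp(-\alpha^2/(2\bar\alpha))$. Here $\alpha=\sum_a\Pr[\mathcal{E}_a]$, and $\bar\alpha$ is the sum of $\Pr[\mathcal{E}_a\cap\mathcal{E}_{a'}]$ over the ordered pairs that use a common entry, including $a=a'$. Two independent uniform members of $A'$ agree on a nonempty set $I\subseteq E$ with probability at most $32m^{-|I|/2}$. Hence
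\[
\frac{\bar\alpha}{\alpha^2}\le32\sum_{\emptyset\ne I\subseteq E}\Big(\frac{|\Sigma|}{\sqrt m}\Big)^{|I|}=O(N^{-3}).
\]
So no event occurs with probability at most $\exp(-\Omega(N^3))$. This is less than $2^{-q-1}$, a contradiction.
\end{proof}

\subsection{The Lower Bound}
Write the symbols of a protocol in binary, let all nodes hear them, and let node 3 announce the output. An optimal protocol then becomes a binary protocol tree of depth at most $2C(f)+1$ with monochromatic leaves. Suppose that its depth is less than $N\log N$.

We walk down this tree and maintain a set $A$ of address vectors of node 1, a set $B$ of address vectors of node 2, a set $T_b$ of table vectors of node 2 for each $b\in B$, and a set $T$ of table vectors of node 3. These sets describe the inputs $(a,(b,y),y')$ with $a\in A$, $b\in B$, $y\in T_b$ and $y'\in T$. After $j$ rounds the following conditions hold.
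\begin{itemize}
\item All described inputs reach the same vertex at depth $j$.
\item On these inputs, each fixed variable has a constant address. Its content is the answer for its cell given by one adversary, who serves all three boards.
\item The sets $A$ and $B$ are spread.
\item Every table set has density at least $2^{-j(2s+1)}$.
\end{itemize}
Initially all sets are full and all variables are free. The exponents in the last condition are $O(N^2\log^2N)$, so Lemma \ref{lm:good} applies throughout. A round has three parts. All fractions of $A$ and $B$ refer to their sizes at the start of the round.

\begin{enumerate}
\item Choose the next bit by majority. If node 2 speaks, first keep the majority within each $T_b$, and then the majority within $B$. Each set retains at least half of its members.

\item Discard the vectors of $A$ that are bad for $T$, or bad for $T_b$ for more than half of the remaining $b$. By Lemma \ref{lm:good} and averaging, at least a $1/2-1/32-1/16\ge1/4$ fraction of $A$ survives. Take a maximal set $I$ of free variables addressed by node 1, possibly empty, such that some value of $a_I$ occurs in at least an $m^{-|I|/2}$ fraction of the survivors. Keep the survivors with that value, and declare the variables in $I$ fixed. By maximality the new $A$ is spread.

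Pick one $a$ in the new $A$, and keep only those $b$ for which $a$ is good for $T_b$. Ask the adversary for the cells of $I$ that are not yet revealed. Restrict $T$ and the sets $T_b$ to the tables that have the adversary's answers at the fixed addresses. Since $a$ is good, the lower bound on their densities falls by a factor of at most $2^s$.

\item At least $1/4$ of $B$ remains. Discard the vectors that are bad for the current $T$, leaving at least $1/8$. Fix a maximal set of variables addressed by node 2 as in part 2, and restrict $T$ in the same way. This part does not change $A$.
\end{enumerate}
All four conditions are preserved. Now consider the quantity
\[
(\text{number of free variables})\cdot\log m-\log|A|-\log|B|.
\]
It starts at zero and is never negative. A round raises it by at most $2+3=5$, and lowers it by at least $\frac12\log m=5\log N$ for each variable that it fixes. So fewer than $N$ variables are fixed when we reach a leaf.

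At the leaf, the free variables can still be given any contents. Indeed, repeat parts 2 and 3, each time keeping a single surviving address vector, fixing all its free variables, and using the desired contents in place of the adversary's answers. The table sets remain nonempty. We can therefore make all three boards equal to a completion with a certificate, or all equal to a completion without one. So the leaf is not monochromatic, a contradiction.

Hence $2C(f)+1\ge N\log N=2k^2\log k$. Since $c=\Theta(k\log k)$, we have $C(f)=\Omega(c^2/\log c)$, which proves Theorem \ref{thm:gap}.

\end{document}
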